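# A Short Proof of the Singular Woodbury Pseudo-Determinant Identity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ameli and Shadden found the pseudo-determinant of the matrix that remains when the Woodbury identity becomes singular. We prove their identity, under its original hypotheses, by taking the pseudo-determinant of a single matrix product. The proof needs no adapted bases, no singular value decomposition, and no relation between complementary minors. We also give short proofs of their two companion theorems, on the kernel of this matrix and on its Bott-Duffin type representation.

**Keywords.** Pseudo-Determinant, Woodbury Identity, Outer Inverse, EP Matrix, Restricted Likelihood

## 1 Introduction

The inverse and the determinant of an updated matrix $A+XBY^*$ are given by the Woodbury identity and the matrix determinant lemma,

$$
\begin{aligned}
(A+XBY^*)^{-1}&=A^{-1}-A^{-1}X\,(Y^*A^{-1}X+B^{-1})^{-1}\,Y^*A^{-1},\\
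|A+XBY^*|&=|A|\,|B|\,|Y^*A^{-1}X+B^{-1}|,
\end{aligned}\tag{1}
$$

provided the inverses exist. If $B^{-1}$ is replaced by zero, the updated matrix loses its meaning, but the right-hand side of the first formula survives. With Moore-Penrose inverses in place of inverses, it reads

$$
M:=A^\dagger-A^\dagger X\,(Y^*A^\dagger X)^\dagger\,Y^*A^\dagger. \tag{2}
$$

The main theorem of Ameli & Shadden (2023, Theorem 15) is a substitute for the determinant lemma in this setting. It expresses the pseudo-determinant of $M$ through $A$ and matrices spanning the kernel and cokernel of $M$. All of these matrices may be rank-deficient.

Special cases are much older. For non-singular $A$ and spanning matrices of full rank, the theorem is in essence Jacobi's identity for complementary minors (see Brualdi & Schneider, 1983). The positive-definite case underlies the restricted likelihood formula of Harville (1974), which was rederived by LaMotte (2007) and Zhu & Wathen (2018), among others. Related formulas for updates of a singular matrix were studied by Riedel (1992), Eriksson & Nordqvist (2024), and Vrabel (2026), but these do not give the pseudo-determinant of (2).

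The only proof of the general theorem that we know is the original one. It computes $M^\dagger$ and a compression of $M$, chooses orthonormal bases of five subspaces, and proves three determinant lemmas for these bases, including a form of Jacobi's identity. Two singular value decompositions then convert the result to general spanning matrices. This note offers the following.

- We replace that argument with one factorization, equation (9) below, and a check that the product is injective on the image of $A$. The same few lines cover the full-rank and rank-deficient cases.
- We prove the other two theorems of Ameli & Shadden (2023, Theorems 3 and 11) directly. Neither is needed for the main theorem.

The tools are classical. In particular, it is a familiar device to make a singular matrix invertible by adding a term of complementary rank; compare Eriksson & Nordqvist (2024, Equation 10). Our contribution is the factorization and the proof it yields. No result of Ameli and Shadden is assumed.

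Section 2 fixes notation and lists three rules for pseudo-determinants. Section 3 states the results, Section 4 specializes them to Gaussian process regression, and Section 5 concludes. All proofs are in Appendix A.

## 2 Preliminaries

Matrices are complex, and $B^*$ is the conjugate transpose of $B$. We write $\operatorname{coker}(B)=\operatorname{im}(B)^\perp=\ker(B^*)$ and $\operatorname{coim}(B)=\ker(B)^\perp=\operatorname{im}(B^*)$. The Moore-Penrose inverse satisfies $BB^\dagger B=B$, $B^\dagger BB^\dagger=B^\dagger$, $(B^*)^\dagger=(B^\dagger)^*$, and $\ker(B^\dagger)=\operatorname{coker}(B)$. The matrix $BB^\dagger$ is the orthogonal projector onto $\operatorname{im}(B)$.

A square matrix $B$ is *EP* if $BB^\dagger=B^\dagger B$. It has $\operatorname{ind}(B)\le1$ if $\operatorname{rank}(B^2)=\operatorname{rank}(B)$, that is, if $\operatorname{im}(B)\cap\ker(B)=\{0\}$.

The *pseudo-determinant* $|B|_\dagger$ is the product of the non-zero eigenvalues of $B$, counted with algebraic multiplicity, where an empty product is $1$ (see Knill, 2014). It is never zero, and it equals $1$ for every projector. We use three standard rules.

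**Lemma 1.**

(a) *If $B$ is $n\times k$ and $C$ is $k\times n$, then $|BC|_\dagger=|CB|_\dagger$.*

(b) *If $B$ and $C$ are $n\times n$ and $BC=0$, then $|B+C|_\dagger=|B|_\dagger\,|C|_\dagger$.*

(c) *If $B$ and $C$ are $n\times n$, their images lie in a subspace $\mathcal S$, and $BC$ is injective on $\mathcal S$, then $|BC|_\dagger=|B|_\dagger\,|C|_\dagger$.*

Rule (a) appears in Knill (2014), along with examples in which the unrestricted product rule fails. The argument for (b) is the easy half of the Craig-Sakamoto theorem; see also Schneider (1955) for results of this kind.

## 3 Main Results

Let $A$, $X$, and $Y$ have sizes $n\times m$, $n\times p$, and $m\times q$, and let $M$ be given by (2). Put $F:=Y^*A^\dagger X$, and denote the images of $A$, $X$, and $Y$ by $\mathcal A$, $\mathcal X$, and $\mathcal Y$. Let $\hat X$ and $\hat Y$ be any matrices whose columns span $\ker(M)$ and $\operatorname{coker}(M)$, so that

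$$
\operatorname{im}(\hat X)=\ker(M),\qquad \ker(\hat Y^*)=\operatorname{im}(M). \tag{3}
$$

The main result is Theorem 5. Its proof depends only on Lemma 1 and Proposition 3.

### 3.1 Kernel and Cokernel of $M$

In many cases, the two spaces in (3) can be read off from the data.

**Theorem 2** (Ameli & Shadden, Theorem 3)**.**

(a) *If $(A^\dagger)^*\mathcal Y+\mathcal X^\perp=\mathbb C^n$, then $\ker(M)=\mathcal X\oplus\operatorname{coker}(A)$.*

(b) *If $\mathcal Y^\perp+A^\dagger\mathcal X=\mathbb C^m$, then $\operatorname{coker}(M)=\mathcal Y\oplus\ker(A)$.*

The original statement intersects $\operatorname{coker}(A)$ with $((A^\dagger)^*\mathcal Y)^\perp$, and $\ker(A)$ with $(A^\dagger\mathcal X)^\perp$. In each pair the first space is contained in the second, so the two statements agree.

### 3.2 Generalized Inverse Identities

From here on, formula (2) enters only through the following relations. The first says that $M$ is an outer inverse of $A$, as observed in Ameli & Shadden (2023, Proposition 8).

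**Proposition 3.** *We have $MAM=M$ and $A^\dagger AM=M=MAA^\dagger$. In particular, $MA$ is a projector onto $\operatorname{im}(M)$.*

This gives the singular counterpart of the Woodbury identity, which extends the inverse of Bott & Duffin (1953) to oblique projectors.

**Theorem 4** (Ameli & Shadden, Theorem 11)**.** *Let $A$ be square and $\operatorname{ind}(M)\le1$. Let $Q$ be the projector onto $\operatorname{im}(M)$ along $\ker(M)$, and put $N:=I-Q+AQ$. Then $N$ is invertible, and*

$$
M=QN^{-1},\qquad Q=I-\hat X(\hat Y^*\hat X)^\dagger\hat Y^*. \tag{4}
$$

### 3.3 Pseudo-Determinant Identities

Write $P:=AA^\dagger$ for the orthogonal projector onto $\mathcal A$.

**Theorem 5** (Ameli & Shadden, Theorem 15)**.** *Let $A$ be EP and $\operatorname{ind}(M)\le 1$. Assume that $\hat X$ and $\hat Y$ have equally many columns and that*

$$
\ker(P\hat X)\cap\operatorname{coim}(P\hat Y)=\{0\}. \tag{5}
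$$

*Then*

$$
|M|_\dagger=\frac{|\hat Y^*P\hat X|_\dagger}{|A|_\dagger\;|\hat Y^*A^\dagger\hat X|_\dagger}. \tag{6}
$$

The idea is to multiply the two spanning matrices in the opposite order. Define the $n\times n$ matrix

$$
K:=(P\hat X)(\hat Y^*P). \tag{7}
$$

By Lemma 1(a), identity (6) takes the form

$$
|K|_\dagger=|M|_\dagger\,|KA^\dagger|_\dagger\,|A|_\dagger. \tag{8}
$$

Since $M$ and $K$ annihilate each other, this is what results from taking pseudo-determinants in

$$
\boxed{\,K+MA=(M+KA^\dagger)\,A.\,} \tag{9}
$$

The index condition and (5) serve only to justify the product rule on the right-hand side.

**Remark 1.** The proof does not use the orthogonality of $P$. It therefore applies to any $A$ with $\operatorname{ind}(A)\le1$, if $A^\dagger$ is replaced by the group inverse $A^{\#}$, $P$ by $AA^{\#}$, and $\operatorname{coim}(P\hat Y)$ by $\operatorname{im}(\hat Y^*P)$. The matrix $M$ may then be any outer inverse of $A$ with $PM=M=MP$ and $\operatorname{ind}(M)\le1$.

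The same method links Theorems 4 and 5, recovering an identity from Ameli & Shadden (2023, Proposition 16).

**Proposition 6.** *In the setting of Theorem 4, $|M|_\dagger=|N|^{-1}$.*

## 4 Application to Gaussian Process Regression

Consider data $y$ with a positive-definite covariance $\Sigma$ and a mean $X\beta$, where $X$ has full column rank. Integrating out $\beta$ against a flat prior gives a likelihood proportional to

$$
|\Sigma|^{-1/2}\,|X^*\Sigma^{-1}X|^{-1/2}\exp\!\left(-\tfrac12\,y^*My\right),
$$

where $M$ is (2) with $A=\Sigma$ and $Y=X$. Positive-definiteness gives the hypotheses of Theorem 2, so we may take $\hat X=\hat Y=X$, and then (5) holds. Also, $M$ is Hermitian, so $\operatorname{ind}(M)\le1$. The factorization (9) and its pseudo-determinant become

$$
XX^*+M\Sigma=(M+XX^*\Sigma^{-1})\,\Sigma,
\qquad
|X^*X|=|M|_\dagger\,|X^*\Sigma^{-1}X|\,|\Sigma|.
$$

Thus, up to a factor independent of $\Sigma$ and $y$, the likelihood is $|M|_\dagger^{1/2}\exp(-\tfrac12y^*My)$.

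Even here the argument avoids the usual constructions. For example, Zhu & Wathen (2018, Section 3) derive the corresponding determinant relation by completing $X$ to a basis, using $\Sigma^{1/2}$ to represent $M$ by error contrasts, and evaluating a Schur complement.

## 5 Conclusion

The pseudo-determinant identity of Ameli and Shadden is the product rule for determinants, applied to (9) on the image of $A$. Working with $K$ removes the need to extract bases from $\hat X$ and $\hat Y$, so rank deficiency requires no separate treatment.

## Appendix A Proofs

### A.1 Proofs of Section 2

*Proof of Lemma 1.* If $T$ has eigenvalues $\lambda_i$, then $|I+tT|=\prod_i(1+t\lambda_i)$. Hence $|T|_\dagger$ is the leading coefficient of this polynomial in $t$. Rule (a) follows from Sylvester's identity $|I+tBC|=|I+tCB|$, and rule (b) follows from $(I+tB)(I+tC)=I+t(B+C)$.

In (c), the matrices $B$, $C$, and $BC$ induce the zero map on $\mathbb C^n/\mathcal S$, so their non-zero eigenvalues are those of their restrictions to $\mathcal S$. These restrictions are invertible because that of $BC$ is. Thus (c) is the ordinary product rule on $\mathcal S$. ∎

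### A.2 Proofs of Section 3.1

*Proof of Theorem 2.* Taking orthogonal complements in the hypothesis of (a) gives $\mathcal X\cap\ker(Y^*A^\dagger)=\{0\}$. The columns of $X(I-F^\dagger F)$ lie in this intersection, so $MX=A^\dagger X(I-F^\dagger F)=0$. Moreover, $\ker(A^\dagger)$ meets $\mathcal X$ trivially and is annihilated by $M$. Hence $\mathcal X\oplus\ker(A^\dagger)\subseteq\ker(M)$.

Conversely, $Mv=0$ says that $v-XF^\dagger Y^*A^\dagger v\in\ker(A^\dagger)$, so $v\in\mathcal X+\ker(A^\dagger)$. This proves (a). Part (b) is part (a) for $M^*$, which has the form (2) with $(A^*,Y,X)$ in place of $(A,X,Y)$. ∎

### A.3 Proofs of Section 3.2

*Proof of Proposition 3.* Put $W:=XF^\dagger Y^*$, so that $M=A^\dagger-A^\dagger WA^\dagger$ and $WA^\dagger W=XF^\dagger FF^\dagger Y^*=W$. From $A^\dagger AA^\dagger=A^\dagger$ we get $A^\dagger AM=M=MAA^\dagger$ and

$$
MAM=A^\dagger-2A^\dagger WA^\dagger+A^\dagger WA^\dagger WA^\dagger=M.
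$$

Thus $MA$ maps into $\operatorname{im}(M)$ and fixes every vector in it. ∎

*Proof of Theorem 4.* Since $M(I-Q)=0$ and $MAQ=Q$, we have $MN=Q$. If $Nv=0$, then $Qv=0$, and so $v=Nv=0$. Hence $N$ is invertible and $M=QN^{-1}$.

Let $H:=\hat Y^*\hat X$. By (3), the columns of $\hat X(I-H^\dagger H)$ lie in $\ker(M)\cap\operatorname{im}(M)=\{0\}$. Therefore $I-\hat XH^\dagger\hat Y^*$ annihilates $\operatorname{im}(\hat X)=\ker(M)$. It also fixes every vector of $\ker(\hat Y^*)=\operatorname{im}(M)$, so it equals $Q$. ∎

### A.4 Proofs of Section 3.3

*Proof of Theorem 5.* Define $K$ by (7). Since $A$ is EP, $P=AA^\dagger=A^\dagger A$. This gives (9) and, by Proposition 3, $PM=M=MP$. Together with $M\hat X=0$ and $\hat Y^*M=0$, we obtain $MK=KM=0$.

*Step (i).* We show that $K+MA$ is injective on $\mathcal A$. Let $v\in\mathcal A$ satisfy $MAv=-Kv$. The left side lies in $\operatorname{im}(M)$ and the right side in $\ker(M)$, so both vanish because $\operatorname{ind}(M)\le 1$. Now $Kv=0$ places $\hat Y^*Pv$ in $\ker(P\hat X)\cap\operatorname{coim}(P\hat Y)$, so $\hat Y^*v=\hat Y^*Pv=0$ by (5). By (3), $v\in\operatorname{im}(M)$, and therefore $v=MAv=0$.

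*Step (ii).* Both factors on the right of (9) have images in $\mathcal A$, so Step (i) allows us to apply Lemma 1(c) to them. Hence

$$
|K|_\dagger
\overset{\text{(b)}}{=}|K+MA|_\dagger
\overset{\text{(c)}}{=}|M+KA^\dagger|_\dagger\,|A|_\dagger
\overset{\text{(b)}}{=}|M|_\dagger\,|KA^\dagger|_\dagger\,|A|_\dagger .
$$

The first equality uses $K(MA)=0$ and the fact that $MA$ is a projector. The last uses $M(KA^\dagger)=0$. Finally, since $P^2=P$ and $PA^\dagger P=A^\dagger$, Lemma 1(a) gives $|K|_\dagger=|\hat Y^*P\hat X|_\dagger$ and $|KA^\dagger|_\dagger=|\hat Y^*A^\dagger\hat X|_\dagger$. This proves (6). ∎

*Proof of Proposition 6.* From $MN=Q$ we get $(M+I-Q)N=I+(I-Q)AQ$. The last term squares to zero, so the product has determinant $1$. Thus $M+I-Q$ is invertible, with determinant $|N|^{-1}$. Since $M(I-Q)=0$ and $I-Q$ is a projector, Lemma 1(b) shows that this determinant is $|M|_\dagger$. ∎
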